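# Data-Driven Interval-Matrix Predictive Control with a Guaranteed Feasible Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive control law is proposed for constrained linear systems with bounded disturbances, known through an interval-matrix model built from data. It retains the recursive feasibility and practical stability of the scheme of Quartullo, Garulli and Leomanni, with the same gain and polytopic terminal set, and its feasible domain contains theirs. The main result compares this domain with the set of states that *any* causal controller can handle in $N$ steps, when the uncertainty bounds are multiplied by $\kappa$ and the matrices may vary with time. Let there be $n$ states, $m$ inputs and $p$ uncertain state equations. The whole set is recovered for $\kappa=pN/\ln2$. If the constraint and terminal sets are symmetric, any fixed fraction smaller than one is recovered for $\kappa=O(\sqrt{pN\log(n+m)})$ with linear constraints, and for $\kappa=O(\sqrt{pN})$ with semidefinite constraints. The orders $pN$ and $\sqrt{pN}$ are optimal among schemes that predict with affine feedback policies.

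## I. Introduction

Data-driven predictive control designs constrained controllers from measured trajectories. The behavioural approach of [2] was given closed-loop guarantees under measurement noise in [3]. For bounded process disturbances, reachable sets based on matrix zonotopes are used in [4], and recursive feasibility is obtained with a rigid tube in [5]. Recent developments include larger terminal sets [6] and further tube formulations [7].

Quartullo, Garulli and Leomanni [1] enclose the systems compatible with the data in an interval matrix and bound the prediction error by boxes. Their Theorems 1 and 2 show that the resulting variable-horizon scheme is recursively feasible and practically stable, provided that it is feasible at the initial time. They do not say how restrictive this proviso is. As shown in Section V, it can fail at states where a suitable controller tolerates an arbitrarily large multiple of the assumed uncertainty.

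Conservatism can be reduced by optimizing the feedback used in the predictions [8]. For uncertain matrices, Chen et al. [9], [10] optimize this feedback jointly with a bound on the total perturbation. Sieber et al. [11] establish receding-horizon guarantees for that approach, and Gramlich et al. [12] give a synthesis based on multipliers. To our knowledge, no bound is available on the loss of these methods with respect to the best controller for the uncertain system. Square-root bounds on the loss of affine or piecewise affine policies are known for covering problems with uncertain right-hand side [13], [14], and for zonotope containment [15]. There the uncertainty set is fixed in advance. Under model uncertainty, it depends on the trajectory that is being designed.

This paper strengthens the results of [1] in three ways:

1. Their closed-loop properties are proved on a feasible domain that contains the original one.
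2. This domain is bounded from below in terms of the sets given by exact dynamic programming for inflated uncertainty. Initial feasibility thus follows from a controllability property of the uncertain system.
3. The orders $pN$ and $\sqrt{pN}$ of the inflation are shown to be optimal for predictions based on affine policies.

The tube parameterization is that of [9], [10] with a diagonal filter, written for interval matrices so that no vertices are enumerated. The variable horizon follows [1] (see also [16]), and the shifting argument follows [8]. The new part is the comparison with arbitrary controllers. We drive such a controller with random signs and correlate its trajectory with martingale differences weighted by the current size of the uncertainty. Unweighted correlations of this type underlie the dual decision rules of [17].

Section II collects the notation, and Section III states the problem. Section IV presents the scheme and the main results. Section V gives two examples and Section VI concludes. The proofs are in the Appendix.

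## II. Notation and preliminaries

Absolute values and inequalities are taken entrywise. We write $\oplus$ for the Minkowski sum, $[\![\Delta]\!]=\{M:|M|\le\Delta\}$, $\mathbf 1$ for the all-ones vector and $e_i$ for the canonical basis vectors. A set $\mathcal S$ is *symmetric* if $\mathcal S=-\mathcal S$. For a random variable $Y$, we set $\|Y\|_{L^r}=(\mathbb E|Y|^r)^{1/r}$.

A matrix $M$ with columns $M_0,\dots,M_q$ defines the zonotope
$$\langle M\rangle=\Big\{M_0+\sum_{l=1}^q\omega_lM_l:\ |\omega_l|\le1\Big\}.$$
It lies in $\{y:Fy\le f\}$ if and only if $FM_0+\sum_{l\ge1}|FM_l|\le f$.

Two matrix norms will be used:
$$\|M\|_{\rm lin}=\sum_{i,l}|M_{il}|,\qquad \|M\|_{\rm sdp}=\max\sum_{i,l}M_{il}\,y_i^\top z_l .$$
The maximum is over vectors $y_i,z_l$ in a Euclidean unit ball of any dimension. One has $\|M\|_{\rm sdp}\le\|M\|_{\rm lin}$, with equality if $M$ has only one nonzero row or column. By semidefinite duality, $\|M\|_{\rm sdp}\le t$ if and only if there are diagonal matrices $\Lambda_1,\Lambda_2$ with
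$$\begin{bmatrix}\Lambda_1&M\\M^\top&\Lambda_2\end{bmatrix}\succeq0,\qquad \operatorname{tr}\Lambda_1+\operatorname{tr}\Lambda_2\le2t .$$
Grothendieck's inequality, with Krivine's bound on the constant (see [18], [19]), states that
$$\|M\|_{\rm sdp}\le K_G\max_{\|y\|_\infty\le1}\|My\|_1,\qquad K_G<1.783. \tag{1}$$
Finally, for $r\ge2$ the space $L^r$ satisfies [20]
$$\|Y+Y'\|_{L^r}^2+\|Y-Y'\|_{L^r}^2\le2\|Y\|_{L^r}^2+2(r-1)\|Y'\|_{L^r}^2 . \tag{2}$$

## III. Problem formulation

The plant is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W=[\![\bar w]\!], \tag{3}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and unknown $A,B$. The constraints are $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$, for compact polytopes given by linear inequalities. The state must be steered to a polytope $\mathcal X_f\subseteq\mathcal X$.

### A. Interval model

We start from an enclosure
$$[A\ \ B]\in\mathcal I_S=[\hat A\ \ \hat B]\oplus[\![\Delta_S]\!]. \tag{4}$$
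Two ways of obtaining it from data are given in [1]. One is set-membership identification. The other uses the full-row-rank matrix $\Phi$ of recorded states and inputs and the matrix $X_+$ of successor states. It sets $[\hat A\ \ \hat B]=X_+\Phi^\dagger$ and
$$\Delta_S=\bar w\,\eta^\top,\qquad \eta\ge0, \tag{5}$$
with $\eta^\top=\mathbf 1^\top|\Phi^\dagger|$. Only Theorem 4 requires the form (5).

Let $\xi=(x,u)$ and $\alpha(\xi)=\bar w+\Delta_S|\xi|$. The successors of $\xi$ allowed by (3) and (4) form exactly the set $\hat Ax+\hat Bu\oplus[\![\alpha(\xi)]\!]$.

Let $p$, with $1\le p\le n$, be the number of nonzero rows of $[\bar w\ \ \Delta_S]$, and order the states so that these rows come first. Put $G=[e_1\ \cdots\ e_p]$. Let $D_i$ be the diagonal matrix formed from the $i$-th row of $\Delta_S$.

### B. Robust controllable sets

For $\kappa\ge1$, consider the inflated system
$$x(j+1)=\hat Ax(j)+\hat Bu(j)+d(j),\qquad |d(j)|\le\kappa\,\alpha(\xi(j)). \tag{6}$$
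Under (5), this amounts to replacing the noise bound $\bar w$ by $\kappa\bar w$. Define $\mathcal C_0^\kappa=\mathcal X_f$ and
$$\mathcal C_{j+1}^\kappa=\big\{x\in\mathcal X:\ \exists u\in\mathcal U,\ \ \hat Ax+\hat Bu\oplus\kappa[\![\alpha(x,u)]\!]\subseteq\mathcal C_j^\kappa\big\}. \tag{7}$$
Then $\mathcal C_N^\kappa$ is the set of states from which some causal controller keeps (6) within the constraints and ensures $x(N)\in\mathcal X_f$ [21]. We denote by $\mathcal A_N^\kappa\subseteq\mathcal C_N^\kappa$ the set of states from which this can be done with each $u(j)$ affine in $x(0),\dots,x(j)$.

Like the set-valued dynamics of [1], system (6) lets the matrices change at every step. Controllers that learn a constant plant online are outside this comparison.

Our aim is a scheme of polynomial size whose feasible domain contains $\mathcal C_N^\kappa$, or a fixed fraction of it, for $\kappa$ as small as possible.

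## IV. Interval-matrix predictive control with optimized tubes

The predicted state-input pair at step $j$ is enclosed in the zonotope $\langle\Xi(j)\rangle$, where
$$\Xi(j)=\begin{bmatrix}Z(j)\\V(j)\end{bmatrix}\in\mathbb R^{(n+m)\times(1+jp)} .$$
The first column is the nominal prediction. The other columns are the responses to earlier perturbations, whose sizes are bounded by vectors $\sigma(0),\dots,\sigma(j-1)\in\mathbb R^p$.

Let $\|\cdot\|$ be either $\|\cdot\|_{\rm lin}$ (the *linear version*) or $\|\cdot\|_{\rm sdp}$ (the *semidefinite version*). Given a gain $K$ and a weight $\gamma>0$, the problem solved at time $k$ is
$$\min_{N\ge1,\,Z,\,V,\,\sigma}\quad J=\gamma N+\sum_{j=0}^{N-1}\ell\big(|V(j)-KZ(j)|\mathbf 1\big) \tag{8}$$
subject to the following constraints, for $j=0,\dots,N-1$ and $i=1,\dots,p$:
$$Z(0)=x(k),\qquad Z(j+1)=\big[\hat AZ(j)+\hat BV(j)\quad G\operatorname{diag}\sigma(j)\big], \tag{8a}$$
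$$\langle\Xi(j)\rangle\subseteq\mathcal X\times\mathcal U,\qquad\langle Z(N)\rangle\subseteq\mathcal X_f, \tag{8b}$$
$$\sigma_i(j)\ge\bar w_i+\|D_i\Xi(j)\| . \tag{8c}$$
The applied input is $u(k)=V^*(0)$, and $J_k^*$ denotes the optimal cost.

The function $\ell:\mathbb R^m\to[0,\infty)$ is convex, vanishes exactly at the origin and satisfies $\ell(y)=\ell(|y|)$. It is therefore nondecreasing on the nonnegative orthant. The choice $\ell=\|\cdot\|_2^2$ made in the example of [1] qualifies. A feasible problem has a minimizer, because $\gamma>0$ and the feasible set for each $N$ is compact.

For fixed $N$ and this quadratic cost, the linear version is a convex quadratic program. It has $O(pN^2(n+m+n_c))$ variables and constraints, where $n_c$ is the number of inequalities defining $\mathcal X$, $\mathcal U$ and $\mathcal X_f$. In the semidefinite version, (8c) consists of $pN$ linear matrix inequalities of order at most $n+m+pN$. Both problems are larger than that of [1]. Their size is independent of the number of data, and $N$ remains the only integer variable.

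Let $\mathcal F_N$ be the set of states at which (8) is feasible with horizon $N$, and let $\mathcal F=\bigcup_N\mathcal F_N$. Unless otherwise stated, the results hold for both versions.

**Proposition 1.** Every feasible point of the interval-matrix problem of [1], with the same $K$, $\mathcal X_f$, $\gamma$ and $\ell$, yields a feasible point of (8) with the same horizon and cost.

*Proof.* See Appendix.

The closed-loop analysis uses the first two assumptions of [1].

**Assumption 1.** The matrix $A+BK$ is Schur for every $[A\ \ B]\in\mathcal I_S$.

**Assumption 2.** One has $K\mathcal X_f\subseteq\mathcal U$, and $(A+BK)\mathcal X_f\oplus\mathcal W\subseteq\mathcal X_f$ for every $[A\ \ B]\in\mathcal I_S$.

**Theorem 1.** Let Assumption 2 hold and $x(0)\in\mathcal F$. For every $[A\ \ B]\in\mathcal I_S$ and every disturbance sequence in $\mathcal W$, problem (8) is feasible at all times, and $x(k)\in\mathcal X$, $u(k)\in\mathcal U$ for all $k$.

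*Proof.* See Appendix.

**Theorem 2.** Let Assumptions 1 and 2 hold and $x(0)\in\mathcal F$. The state enters $\mathcal X_f$ within $\lfloor J_0^*/\gamma\rfloor$ steps and stays there. It converges to the set $\bigoplus_{i\ge0}(A+BK)^i\mathcal W$ associated with the true plant.

*Proof.* See Appendix.

By Proposition 1, these theorems cover every initial state covered by [1]. The main result identifies a set of states to which they are guaranteed to apply. Let
$$c=\sqrt{2e\ln(n+m+1)}\ \ \text{(linear version)},\qquad c=2.05\ \ \text{(semidefinite version)}.$$

**Theorem 3.** For every interval model (4) and every $N\ge1$, one has $\mathcal F_N\subseteq\mathcal C_N^1$. Conversely:

(i) If $(1+p/\kappa)^N\le2$, in particular if $\kappa\ge pN/\ln2$, then $\mathcal C_N^\kappa\subseteq\mathcal F_N$.

(ii) Let $\mathcal X,\mathcal U,\mathcal X_f$ be symmetric and $0<a<1$. Then
$$a\,\mathcal C_N^\kappa\subseteq\mathcal F_N\qquad\text{whenever}\qquad\kappa\ge c\sqrt{\frac{pN}{1-a^2}} .$$

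(iii) Let $\mathcal X,\mathcal U,\mathcal X_f$ be symmetric, $0<a<1$, and $\mathcal X\subseteq\chi\mathcal W$ for some $\chi>0$. If
$$\kappa^2(1-a^2)\ge4c^2p\,(1+\chi/\kappa),$$
then $a\,\mathcal C_N^\kappa\subseteq\mathcal F_N$ for all $N$ simultaneously.

*Proof.* See Appendix.

Part (iii) concerns the whole variable-horizon domain. For example,
$$\tfrac1{\sqrt2}\bigcup_N\mathcal C_N^\kappa\subseteq\mathcal F\qquad\text{for}\qquad\kappa=\max\big\{4c\sqrt p,\ (16c^2p\chi)^{1/3}\big\}.$$

For the data-driven model (5), the dimensions disappear if the comparison is restricted to affine policies.

**Theorem 4.** Let (5) hold. The semidefinite version satisfies $\mathcal A_N^{\kappa}\subseteq\mathcal F_N$ for $\kappa=2N$, whatever $n$, $m$ and $p$ are. No symmetry is required.

*Proof.* See Appendix.

The last result applies to any scheme whose feasibility certifies an affine policy for (6) with $\kappa=1$. The feasible domain of such a scheme lies in $\bigcup_{N'}\mathcal A_{N'}^1$, regardless of its computational cost.

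**Theorem 5.** Let $p\ge1$, $N\ge2$, $L=p\lfloor N/2\rfloor$ and $\kappa\ge1$. Consider two cases:

(i) $0<a\le1$ and $\kappa<a\sqrt{L/3}$;

(ii) $a=1$ and $\kappa<L$.

In each case there are a problem with $p$ uncertain rows, satisfying (5) and Assumptions 1 and 2, and a state $\bar x\in\mathcal C_N^\kappa$ such that $a\bar x\notin\bigcup_{N'}\mathcal A^1_{N'}$. In case (i), the sets $\mathcal X,\mathcal U,\mathcal X_f$ are symmetric boxes and $n+m=O(L^2)$. In case (ii), $\mathcal U$ is a simplex and $m=2^L$.

*Proof.* See Appendix.

Within this class of schemes, Theorem 3(i) is therefore optimal up to an absolute constant. For fixed $a$, the semidefinite version of Theorem 3(ii) is optimal up to a constant, and the linear version up to a factor $O(\sqrt{\log(n+m)})$.

## V. Examples

Both examples are analytical. They have $\hat B=0$ with no uncertainty in $B$, $K=0$ and $\mathcal U=[-1,1]$.

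### A. The box tube admits no finite factor

Fix any $\kappa\ge1$ and $a\in(0,1]$, and choose $R>\kappa/a$. Let $\Delta_S=0$, $\bar w=e_1$ and
$$x_1^+=w_1,\qquad x_2^+=x_1,\qquad x_3^+=x_1 .$$
Take
$$\mathcal X=\{\|x\|_\infty\le R,\ |x_2-x_3|\le1\},\qquad\mathcal X_f=\{\|x\|_\infty\le\kappa,\ |x_2-x_3|\le1\}.$$
Assumptions 1 and 2 hold, and $\bar x=Re_1\in\mathcal C_2^\kappa$.

The problem of [1] is infeasible at $a\bar x$ for every horizon. Horizon one fails because $x_2(1)=aR>\kappa$. Longer horizons fail because the error box at step two is $[-1,1]^3$, and no translate of it satisfies $|x_2-x_3|\le1$. Hence that scheme has no analogue of Theorem 3, even for $n=3$, $p=1$ and $N=2$. Problem (8) is feasible at $a\bar x$, with $Z(2)=[\,0\ \ \ e_2+e_3\ \ \ e_1]$.

### B. The threshold in Theorem 3(i) is exact for $p=1$

Let $n=1$, $\hat A=1/4$ and $\alpha(\xi)=\epsilon+|x|/(4\kappa)$, with $0<\kappa\epsilon\le1/2$. The interval $\mathcal X=\mathcal X_f=[-2\kappa\epsilon,1]$ is invariant for (6), so $1\in\mathcal A_N^\kappa\subseteq\mathcal C_N^\kappa$.

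From $x=1$, the interval $\langle Z(j)\rangle$ has center $4^{-j}$. By (8a) and (8c), its radius $b(j)$ satisfies
$$1+4^{j+1}b(j+1)\ge(1+1/\kappa)\big(1+4^jb(j)\big).$$
Its left endpoint at step $N$ is thus at most $4^{-N}(2-(1+1/\kappa)^N)$. If $(1+1/\kappa)^N>2$ and $\epsilon$ is small, then $1\notin\mathcal F_N$. This also shows that the factor in Theorem 4 must grow linearly with $N$.

## VI. Conclusions

The closed-loop guarantees of interval-matrix predictive control have been extended to a feasible domain that is provably comparable with exact dynamic programming. The inflation orders $pN$, for general polytopes, and $\sqrt{pN}$, for symmetric ones, are the best attainable with affine predictions. These are worst-case bounds for time-varying uncertainty. Two questions are left open: whether non-affine predictions of polynomial size can do substantially better, and how the scheme compares with controllers that exploit a constant plant.

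## Appendix

### A. Auxiliary material

**Lemma 1.** Consider a feasible point of (8) at the state $x$, with horizon $N$ and cost $J$. Let $u=V(0)$ and $x^+\in\hat Ax+\hat Bu\oplus[\![\alpha(x,u)]\!]$. If $N=1$, then $x^+\in\mathcal X_f$. If $N>1$, there is a feasible point at $x^+$ with horizon $N-1$ and cost at most $J-\gamma$.

*Proof.* Since $\Xi(0)$ is a single column, (8c) gives $\sigma_i(0)\ge\alpha_i(x,u)$. Hence $x^+=Z(1)y$ for some $y=(1,\omega)$ with $\|\omega\|_\infty\le1$. This settles the case $N=1$.

For $N>1$, let $T_j=\operatorname{blkdiag}(y,I_{jp})$ and set
$$Z'(j)=Z(j+1)T_j,\qquad V'(j)=V(j+1)T_j,\qquad\sigma'(j)=\sigma(j+1).$$
These satisfy (8a) with initial state $x^+$.

Multiplication of a matrix $M$ by $T_j$ replaces its columns $M_0,\dots,M_p$ by the single column $M_0+\sum_i\omega_iM_i$. Therefore $\langle MT_j\rangle\subseteq\langle M\rangle$ and $|MT_j|\mathbf 1\le|M|\mathbf 1$. Also $\|MT_j\|_{\rm sdp}\le\|M\|_{\rm sdp}$: if a vector $z$ is assigned to the merged column, assign $z$ to $M_0$ and $\omega_iz$ to $M_i$. Thus (8b) and (8c) are preserved, and none of the remaining stage costs increases. $\square$

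The next construction turns an arbitrary controller into a tube. Let $\bar x\in\mathcal C_N^\kappa$. Choose either
$$(\mu,\kappa')=(0,\kappa)\qquad\text{or, if }\mathcal X\subseteq\chi\mathcal W,\qquad(\mu,\kappa')=\Big(\frac{\kappa}{2\chi},\frac\kappa2\Big), \tag{9}$$
and put $\beta=1/(1+\mu)$. Let $\varepsilon_{j,i}$, for $0\le j<N$ and $1\le i\le p$, be independent uniform signs. Starting from $x(0)=\bar x$, define
$$x(j+1)=(1+\mu)\big(\hat Ax(j)+\hat Bu(j)\big)+\kappa'\sum_{i=1}^p\alpha_i(\xi(j))\,\varepsilon_{j,i}\,e_i , \tag{10}$$
where $u(j)$ is a function of $x(j)$ that certifies $x(j)\in\mathcal C_{N-j}^\kappa$ in (7).

Such an input exists at every step, because (10) is a trajectory of (6). This is clear for the first choice in (9). For the second, (7) gives $\hat Ax(j)+\hat Bu(j)\in\mathcal X\subseteq\chi\mathcal W$. The term proportional to $\mu$ is then bounded by $\kappa\bar w/2\le\kappa\alpha(\xi(j))/2$. Consequently, for every outcome of the signs,
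$$\xi(j)\in\mathcal X\times\mathcal U\quad(j<N),\qquad x(N)\in\mathcal X_f. \tag{11}$$

Let $a,\theta_j>0$ be constants, and let $\varphi_{j,i}\ge0$ depend only on the signs drawn before step $j$. Define random row vectors by
$$\Psi(0)=a,\qquad\Psi(j+1)=\big[\beta\Psi(j)\quad\theta_j\varphi_{j,1}\varepsilon_{j,1}\ \ \cdots\ \ \theta_j\varphi_{j,p}\varepsilon_{j,p}\big],$$
and set
$$Z(j)=\mathbb E[x(j)\Psi(j)],\quad V(j)=\mathbb E[u(j)\Psi(j)],\quad\sigma_i(j)=\kappa'\theta_j\,\mathbb E[\alpha_i(\xi(j))\varphi_{j,i}]. \tag{12}$$

**Lemma 2.** The quantities (12) satisfy (8a) with initial state $a\bar x$.

*Proof.* Clearly $Z(0)=a\bar x$. The signs of step $j$ have mean zero and are independent of $\xi(j)$, $\Psi(j)$ and $\varphi_{j,i}$. Hence (10) gives
$$\mathbb E[x(j+1)\,\beta\Psi(j)]=\hat AZ(j)+\hat BV(j),\qquad\mathbb E[x(j+1)\,\theta_j\varphi_{j,i}\varepsilon_{j,i}]=\sigma_i(j)e_i .\quad\square$$

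**Lemma 3.** Let $r\ge2$, and suppose that $\theta_j=\theta$ and $\|\varphi_{j,i}\|_{L^r}\le1$ for all $j,i$. For every deterministic $y$ with $\|y\|_\infty\le1$,
$$\|\Psi(j)y\|_{L^r}^2\le a^2+(r-1)\,p\,\theta^2\sum_{t=0}^{j-1}\beta^{2t}.$$

*Proof.* Start from the constant term of $\Psi(j)y$, whose modulus is at most $a$. Add the terms $Y'=y_{t,i}\beta^{j-1-t}\theta\varphi_{t,i}\varepsilon_{t,i}$ in lexicographic order of $(t,i)$. Changing the sign $\varepsilon_{t,i}$ reverses $Y'$ and leaves the preceding partial sum $Y$ unchanged. So $Y+Y'$ and $Y-Y'$ have the same distribution, and (2) yields
$$\|Y+Y'\|_{L^r}^2\le\|Y\|_{L^r}^2+(r-1)\theta^2\beta^{2(j-1-t)}.$$
Summing these inequalities proves the claim. $\square$

### B. Proof of Proposition 1

A feasible point of the problem in [1] is a nominal trajectory $\xi_0(j)=(z(j),v(j))$ such that
$$z(j)\oplus\mathcal B(j)\subseteq\mathcal X,\qquad v(j)\oplus K\mathcal B(j)\subseteq\mathcal U,\qquad z(N)\oplus\mathcal B(N)\subseteq\mathcal X_f .$$
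Its cost is $\gamma N+\sum_j\ell(v(j)-Kz(j))$.

Let $\hat A_K=\hat A+\hat BK$ and $\Delta_K=\Delta_S\left[\begin{smallmatrix}I\\|K|\end{smallmatrix}\right]$. Lemma 1 of [1], whose computation applies equally with $\bar w$ in place of $\Delta_S$, shows that $\mathcal B(j)=[\![b(j)]\!]$ with
$$b(j)=\sum_{t<j}\Gamma(j-1-t)\,\alpha(\xi_0(t)),\qquad\Gamma(j)=|\hat A_K^j|+\sum_{i=1}^j|\hat A_K^{j-i}|\Delta_K\Gamma(i-1).$$
Substituting the second formula into the first gives
$$b(j)=\sum_{t<j}|\hat A_K^{j-1-t}|\,G\sigma(t),\qquad\text{where}\quad G\sigma(t):=\alpha(\xi_0(t))+\Delta_Kb(t).$$
This defines $\sigma(t)$, since the last $n-p$ entries of the right-hand side vanish.

Let $E(j)$ consist of the blocks $\hat A_K^{j-1-t}G\operatorname{diag}\sigma(t)$ for $t<j$. Set $Z(j)=[z(j)\ \ E(j)]$ and $V(j)=[v(j)\ \ KE(j)]$. Then (8a) holds and $|E(j)|\mathbf 1=b(j)$, which implies (8b). Moreover,
$$\bar w+\Delta_S|\Xi(j)|\mathbf 1\le\alpha(\xi_0(j))+\Delta_Kb(j)=G\sigma(j).$$
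This is (8c) for $\|\cdot\|_{\rm lin}$, and it implies (8c) for $\|\cdot\|_{\rm sdp}$. Finally, $|V(j)-KZ(j)|\mathbf 1=|v(j)-Kz(j)|$, so the costs agree. $\square$

### C. Proof of Theorem 1

At any $x\in\mathcal X_f$, take $N=1$, $V(0)=Kx$ and $G\sigma(0)=\alpha(x,Kx)$. Then $\langle Z(1)\rangle$ is the set of all $(A+BK)x+w$ with $[A\ \ B]\in\mathcal I_S$ and $w\in\mathcal W$. By Assumption 2 this point is feasible, and its cost is $\gamma$.

Together with Lemma 1, this shows that feasibility at time $k$ implies feasibility at time $k+1$. Constraint satisfaction is (8b) for $j=0$. $\square$

### D. Proof of Theorem 2

By Lemma 1, the optimal cost decreases by at least $\gamma$ whenever the optimal horizon exceeds one. Since the cost is at least $\gamma$, there is a first time $\bar k$ with optimal horizon one, and $\gamma\le J_0^*-\bar k\gamma$. Hence $x(\bar k+1)\in\mathcal X_f$ with $\bar k+1\le\lfloor J_0^*/\gamma\rfloor$.

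On $\mathcal X_f$ the optimal cost equals $\gamma$, so every minimizer has $N=1$ and $V(0)=Kx$. From then on, $x(k+1)=(A+BK)x(k)+w(k)$. Invariance follows from Assumption 2 and convergence from Assumption 1. $\square$

### E. Proof of Theorem 3

The inclusion $\mathcal F_N\subseteq\mathcal C_N^1$ follows from Lemma 1 by induction on $N$.

For the converse statements, fix $\bar x\in\mathcal C_N^\kappa$ and use (12). By Lemma 2, only (8b) and (8c) remain to be checked. The points of the zonotopes in (8b) are
$$\mathbb E[\xi(j)\,\Psi(j)y]\quad\text{and}\quad\mathbb E[x(N)\,\Psi(N)y],\qquad y=(1,\omega),\ \ \|\omega\|_\infty\le1. \tag{13}$$

**Part (i).** Take the first choice in (9), $a=1$, $\varphi_{j,i}=1$ and $\theta_j=(1+p/\kappa)^j/\kappa$. Then
$$1+p\sum_{t<j}\theta_t=(1+p/\kappa)^j\le2\qquad(j\le N).$$
The weights $\Psi(j)y$ in (13) are therefore nonnegative, and they have mean one. So (8b) follows from (11) and convexity. Furthermore,
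$$\bar w_i+\|D_i\Xi(j)\|_{\rm lin}\le\bar w_i+(1+p/\kappa)^j\,\mathbb E\|D_i\xi(j)\|_1\le(1+p/\kappa)^j\,\mathbb E\,\alpha_i(\xi(j))=\sigma_i(j).$$
This gives (8c) for both norms.

**Parts (ii) and (iii).** For (ii), take the first choice in (9) and $\Omega=N$. For (iii), take the second choice and $\Omega=1+\chi/\kappa$, noting that
$$\sum_{t\ge0}\beta^{2t}=1+\frac1{2\mu+\mu^2}\le1+\frac\chi\kappa .$$
In both cases $\sum_{t<N}\beta^{2t}\le\Omega$, and the hypothesis reads $\kappa'^2(1-a^2)\ge c^2p\,\Omega$.

Let $r=2$ in the semidefinite version and $r=2\ln(n+m+1)>2$ in the linear version. Put $r'=r/(r-1)$ and choose
$$\theta_j=\theta=\sqrt{\frac{1-a^2}{(r-1)p\,\Omega}},\qquad\varphi_{j,i}=\left(\frac{\alpha_i(\xi(j))}{\|\alpha_i(\xi(j))\|_{L^{r'}}}\right)^{r'-1},$$
with $\varphi_{j,i}=0$ if the denominator vanishes. Then $\|\varphi_{j,i}\|_{L^r}\le1$ and
$$\sigma_i(j)=\kappa'\theta\,\|\alpha_i(\xi(j))\|_{L^{r'}}\ge\frac c{\sqrt{r-1}}\,\|\alpha_i(\xi(j))\|_{L^{r'}} . \tag{14}$$
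Lemma 3 gives
$$\|\Psi(j)y\|_{L^r}\le1\qquad\text{for all }\|y\|_\infty\le1. \tag{15}$$
In particular, $\mathbb E|\Psi(j)y|\le1$. The sets in (11) are convex and symmetric, so they contain the points (13). This proves (8b).

*Constraint (8c), semidefinite version.* Let $Y=\|D_i\xi(j)\|_1$, so that $\alpha_i(\xi(j))=\bar w_i+Y$. By (15) and the Cauchy–Schwarz inequality,
$$\|D_i\Xi(j)y\|_1\le\mathbb E\big[Y\,|\Psi(j)y|\big]\le\|Y\|_{L^2}\qquad(\|y\|_\infty\le1).$$
Since $\bar w_i$ and $Y$ are nonnegative, $\bar w_i^2+\|Y\|_{L^2}^2\le\|\bar w_i+Y\|_{L^2}^2$. Using (1), we obtain
$$\bar w_i+\|D_i\Xi(j)\|_{\rm sdp}\le\bar w_i+K_G\|Y\|_{L^2}\le\sqrt{1+K_G^2}\;\|\alpha_i(\xi(j))\|_{L^2}.$$
As $\sqrt{1+K_G^2}<2.05$, inequality (14) gives (8c).

*Constraint (8c), linear version.* By (15) and Hölder's inequality, the absolute sum of row $l$ of $\Xi(j)$ is
$$\max_{\|y\|_\infty\le1}\mathbb E[\xi_l(j)\Psi(j)y]\le\|\xi_l(j)\|_{L^{r'}} .$$
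Let $Y_0=\bar w_i$ and $Y_l=(\Delta_S)_{il}|\xi_l(j)|$ for $l=1,\dots,n+m$. These variables are nonnegative and add up to $\alpha_i(\xi(j))$. Therefore
$$\bar w_i+\|D_i\Xi(j)\|_{\rm lin}\le\sum_{l=0}^{n+m}\|Y_l\|_{L^{r'}}\le(n+m+1)^{1/r}\Big(\mathbb E\sum_lY_l^{r'}\Big)^{1/r'}\le\sqrt e\;\|\alpha_i(\xi(j))\|_{L^{r'}} .$$
The last step uses $(n+m+1)^{1/r}=\sqrt e$ and $\sum_lY_l^{r'}\le(\sum_lY_l)^{r'}$. As $c=\sqrt{er}$, inequality (14) gives (8c). $\square$

### F. Proof of Theorem 4

Write $\rho(\xi)=\eta^\top|\xi|$, so that $\alpha(\xi)=(1+\rho(\xi))\bar w$. Fix a state in $\mathcal A_N^\kappa$ and a corresponding affine policy. The closed loop has the form
$$\xi(j)=\xi_0(j)+\sum_{t<j}P_{j,t}\,d(t),$$
where only the state is retained for $j=N$. For $t<j<N$ let $g_{j,t}=\max_{w\in\mathcal W}\rho(P_{j,t}w)$, and define recursively
$$s_j=1+\rho(\xi_0(j))+K_G\sum_{t<j}g_{j,t}s_t. \tag{16}$$
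With $\bar G=G\operatorname{diag}(\bar w_1,\dots,\bar w_p)$, set
$$\sigma_i(j)=s_j\bar w_i,\qquad\Xi(j)=\big[\xi_0(j)\quad s_0P_{j,0}\bar G\ \ \cdots\ \ s_{j-1}P_{j,j-1}\bar G\big],$$
and define $Z(N)$ in the same way. Constraint (8a) holds by construction. Applying the triangle inequality over the blocks, and (1) to each block after the first column, gives $\|D_i\Xi(j)\|_{\rm sdp}\le\bar w_i(s_j-1)$. This is (8c).

For (8b), consider one constraint $\nu^\top\xi(j)\le\nu_0$. Let $h=\nu_0-\nu^\top\xi_0(j)\ge0$ and $f_t=\max_{w\in\mathcal W}\nu^\top P_{j,t}w$. We must show that $\sum_{t<j}f_ts_t\le h$. Expanding (16) gives
$$\sum_{t<j}f_ts_t=\sum_{q\ge1}K_G^{q-1}\sum_{t_1<\dots<t_q<j}\Pi(t_1,\dots,t_q),$$
where
$$\Pi(t_1,\dots,t_q)=f_{t_q}\,g_{t_q,t_{q-1}}\cdots g_{t_2,t_1}\,\big(1+\rho(\xi_0(t_1))\big).$$

Fix one chain $t_1<\dots<t_q$. Choose $w_l\in\mathcal W$ and vectors $|v_l|\le\eta$ such that
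$$v_{l+1}^\top P_{t_{l+1},t_l}w_l=g_{t_{l+1},t_l}\quad(l<q),\qquad\nu^\top P_{j,t_q}w_q=f_{t_q}.$$
For signs $\varepsilon_1,\dots,\varepsilon_q$, apply
$$d(t_1)=\kappa\varepsilon_1\big(1+\rho(\xi_0(t_1))\big)w_1,\qquad d(t_l)=\kappa\varepsilon_l\,w_l\,v_l^\top\xi(t_l)\quad(l\ge2),$$
and $d(t)=0$ at all other times. These perturbations are admissible in (6).

The slack $\nu_0-\nu^\top\xi(j)$ is thus a multi-affine function of the signs that is nonnegative on $\{\pm1\}^q$. Its mean is its constant term $h$, and its coefficient of $\varepsilon_1\cdots\varepsilon_q$ is $-\kappa^q\Pi$. Multiplying by this monomial and averaging shows that $\kappa^q\Pi\le h$. With $\kappa=2N$,
$$\sum_{t<j}f_ts_t\le h\,\frac{(1+K_G/\kappa)^N-1}{K_G}\le h\,\frac{e^{K_G/2}-1}{K_G}\le h.\quad\square$$

### G. Proof of Theorem 5

The proof adapts the classical trace argument for projection constants.

**The input matrix.** We first choose $Q\in\mathbb R^{L\times m}$ and $\mathcal U$ such that $Q\,\mathcal U\supseteq[-\kappa,\kappa]^L$.

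In case (i), take $h_1,\dots,h_m\in\{\pm1\}^L$ such that the entries of a uniformly chosen $h_l$ are four-wise independent uniform signs. Such a family exists with $m=O(L^2)$ [22]. For $g\in\mathbb R^L$, the variable $Y=h_l^\top g$ has $\mathbb EY^2=\|g\|_2^2$ and $\mathbb EY^4\le3\|g\|_2^4$. Hölder's inequality then gives
$$\mathbb E|Y|\ge\|g\|_2/\sqrt3\ge\|g\|_1/\sqrt{3L}.$$
Comparing support functions, the required inclusion holds for
$$Q=\frac{\kappa\sqrt{3L}}m\,[h_1\ \cdots\ h_m],\qquad\mathcal U=[-1,1]^m .$$

In case (ii), let $h_1,\dots,h_m$ be all $2^L$ sign vectors, and take
$$Q=\kappa\,[h_1\ \cdots\ h_m],\qquad\mathcal U=\{u\ge0:\mathbf 1^\top u\le1\}.$$

**The system.** Let $R=\lfloor N/2\rfloor$ and $0<\epsilon<a/\kappa$. The state has three parts:

- A timer $\tau\in\mathbb R^R$, with $\tau_1^+=0$ and $\tau_{t+1}^+=\tau_t$.
- A vector $y\in\mathbb R^L$ formed by $p$ shift registers of length $R$, with $y_{i,1}^+=d_i$ and $y_{i,t+1}^+=y_{i,t}$.
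- An output $o\in\mathbb R^L$, with $o^+=y-Qu$.

Only the $p$ equations for $y_{i,1}$ are uncertain, with $\alpha_i=\epsilon+(1-\epsilon)\|\tau\|_1$. This has the form (5). Set $K=0$ and
$$\mathcal X=\{\|\tau\|_\infty\le1,\ \|y\|_\infty\le\kappa,\ \|o\|_\infty\le\kappa\epsilon\},\qquad\mathcal X_f=\{\tau=0,\ \|y\|_\infty\le\kappa\epsilon,\ \|o\|_\infty\le\kappa\epsilon\}.$$
Every admissible $A$ is nilpotent, and $\mathcal X_f$ is robustly invariant under $u=0$. Hence Assumptions 1 and 2 hold.

Let $\bar x$ have $\tau=e_1$ and $y=o=0$. Along (6), one has $\|y\|_\infty\le\kappa$ at all times, so an input in $\mathcal U$ with $Qu=y$ keeps $o=0$. From time $2R$ on, $\tau=0$ and $\|y\|_\infty\le\kappa\epsilon$. Thus $\bar x\in\mathcal C_N^\kappa$.

**Failure of affine policies.** Suppose that $a\bar x\in\mathcal A^1_{N'}$. During the first $R$ steps one has $\alpha_i\ge a$, so $y(R)$ can be any point of $[-a,a]^L$. The timer is nonzero before time $R$, and $a>\kappa\epsilon$. Hence $N'>R$.

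The vector $y(R)$ lists all earlier perturbations, so $u(R)=u_0+Sy(R)$ for some $u_0$ and $S$. The constraint on $o(R+1)$ forces each diagonal entry of $I-QS$ to have modulus at most $\kappa\epsilon/a$. Therefore
$$\operatorname{tr}(QS)\ge L(1-\kappa\epsilon/a). \tag{17}$$

Let $s_l^\top$ denote the rows of $S$. In case (i), the input constraint gives $\|s_l\|_1\le1/a$, and so
$$\operatorname{tr}(QS)=\frac{\kappa\sqrt{3L}}m\sum_lh_l^\top s_l\le\frac{\kappa\sqrt{3L}}a<L .$$
In case (ii), it gives $\|s_l\|_1\le(u_0)_l$ and $\mathbf 1^\top u_0\le1$, so $\operatorname{tr}(QS)\le\kappa<L$. Neither bound depends on $\epsilon$. Choosing $\epsilon$ small enough contradicts (17). $\square$
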